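# Sequential Sampling Lower Bounds: A Short Proof by Shifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà and Watanabe gave a lower bound on the relative error that an observed frequency can guarantee after $t$ examples. Their proof assumes that the normal approximation to the binomial distribution is exact. We give a short proof without this assumption: shift the interval of acceptable counts by its own length, and compare probabilities term by term. The bound as printed is false when the frequency $\mu$ tends to 1. We restore the missing factor $\sqrt{1-\mu}$ and obtain the printed bound on every range of $\mu$ bounded away from 1. The lower bound for advantage estimation, corrected in the same way, follows in a few lines.

**Key words:** Sequential sampling, frequency estimation, lower bounds, reverse Chernoff bounds.

## 1 Introduction

A sampling algorithm saves time by reading few records, and a lower bound tells its designer when no further saving is possible. The basic case is the estimation of a frequency. We observe independent bits $X_1,\dots,X_t$, each equal to 1 with probability $\mu$, and report their average $\mu_t$. The report is an *$(\epsilon,\delta)$-approximation* of $\mu$ if $|\mu_t-\mu|\le\epsilon\mu$ with probability at least $1-\delta$.

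The main theorem of Gavaldà and Watanabe [3, Theorem 1] asserts that there is a constant $c_1>0$ such that, for all $\delta\le0.27$, $\mu$ and $t$, an $(\epsilon_t,\delta)$-approximation requires

$$\epsilon_t>\frac34\qquad\text{or}\qquad \epsilon_t>c_1\sqrt{\frac1{t\mu_t}\ln\frac1\delta}.\tag{1}$$

Their argument replaces the binomial distribution by a normal one, bounds the normal tail, and inverts that bound. It leaves two difficulties. First, the replacement is assumed rather than proved, and it is inaccurate when $t\mu$ or $\delta$ is small. Second, a factor is lost in the calculation, and (1) fails as $\mu\to1$.

The contributions of this paper are the following.

1. We prove the corrected bound for the exact binomial distribution, with the same thresholds $0.27$ and $3/4$ (Theorem 1). The proof uses only the ratio of consecutive binomial probabilities and the probability of seeing no ones.
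2. We show that a correction is unavoidable, and that (1) holds as printed for $\mu\le\mu_0$, whatever $\mu_0<1$ is.
3. We deduce the corresponding bound for advantage estimation (Theorem 2).

The whole proof of the main theorem is in Section 4.2.

## 2 Previous Work

Several known methods give rigorous bounds of this kind. We describe what each one needs; our proofs invoke none of their results.

**Example 1.** Klein and Young [4] show that each tail at relative distance $\epsilon$ has probability at least $\exp(-9\epsilon^2t\mu)$, provided $\mu,\epsilon\le1/2$ and $\epsilon^2t\mu\ge3$. They estimate individual terms by Stirling's formula and sum a block of them. For fair coins, Matoušek and Vondrák [7, §7.3] compare a block of tail terms with the middle term through consecutive ratios, and then use an estimate of the middle binomial coefficient. This is the closest argument to ours that we know. Much sharper bounds, with longer proofs, are in [10, 13].

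**Example 2.** Kuszmaul [5] divides the trials into groups and asks each group to deviate a little. This short argument rests on a separately proved constant-probability deviation bound. It is presented for fair coins with rounding set aside, and small deviations of biased coins are obtained from more general theorems. Pelekis [8] starts from the theorem on the binomial median, and Zhang and Zhou [12] work with moment generating functions.

**Example 3.** Dagum, Karp, Luby and Ross [1], following Wald [11], compare the behavior of an algorithm at two nearby means; see also [9]. This covers arbitrary estimators, but needs a guarantee at both means. The proof in [3] assumes one only at the given $\mu$, and so does our Theorem 1.

Our simplification is that the hypothesis already supplies a set of large probability, namely the interval of acceptable counts. Comparing the tail with this whole interval removes the need for Stirling's formula, a median theorem, a base-case deviation bound, or a second distribution. The ingredients are classical. The ratio formula is in Feller [2, §VI.3], and comparing a set with its translate is standard for Gaussian measures (the Cameron–Martin shift; see [6]).

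## 3 Our Framework

Fix $t\ge1$ and $0<\mu,\delta<1$. A *sample* is a value of $(X_1,\dots,X_t)$. We write

$$Y=X_1+\dots+X_t,\qquad \mu_t=Y/t,\qquad m=t\mu,\qquad q=1-\mu,\qquad L=\ln(1/\delta).$$

At step $t$, the generic algorithm of [3] outputs $(\mu_t,\epsilon_t)$, where $\epsilon_t\ge0$ may be any function of the sample. Call a sample *correct* (for $\mu$) if $|\mu_t-\mu|\le\epsilon_t\mu$. Thus $\mu_t$ is an $(\epsilon_t,\delta)$-approximation exactly when the correct samples have total probability at least $1-\delta$.

Since (1) involves random quantities, one must say on which samples it is asserted. The proof in [3] treats $\epsilon_t$ as a fixed number and concludes (1) on every correct sample. Our formulation contains this case and also lets $\epsilon_t$ vary.

## 4 Case Study (1): Frequency Estimation

### 4.1 An Upper Bound

We first see what can be true. Take $\delta=1/4$. By Chebyshev's inequality, $\mu_t$ is an $(\epsilon_t,\delta)$-approximation for

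$$\epsilon_t=2\sqrt{\frac{1-\mu}{t\mu}}.$$

For $\mu\ge0.9$ this is below $3/4$. Moreover, on every sample,

$$\epsilon_t\sqrt{t\mu_t}\le2\sqrt{(1-\mu)/\mu},$$

which tends to 0 as $\mu\to1$. So no $c_1>0$ makes (1) true for all $\mu$, however large $t$ is, and a factor of order $\sqrt{1-\mu}$ is needed.

The factor disappears in [3] where $x_t=\epsilon_t\sqrt{t\mu/(1-\mu)}$ is inverted as $\epsilon_t=x_t/\sqrt{t\mu(1-\mu)}$.

### 4.2 A Lower Bound

**Theorem 1.** *Let $\delta\le0.27$ and $\mu^t<1-\delta$. Let $G$ be any set of correct samples with $\Pr[G]\ge1-\delta$. Then, on every sample of $G$ at which $\epsilon_t$ attains its maximum over $G$,*

$$\epsilon_t>\frac34\qquad\text{or}\qquad\epsilon_t>\frac18\sqrt{\frac{1-\mu}{t\mu_t}\ln\frac1\delta}.\tag{2}$$

**Remark.**

1. If $\epsilon_t$ is a fixed number giving an $(\epsilon_t,\delta)$-approximation, then (2) holds on every correct sample. For general $\epsilon_t$, the theorem shows that the correct samples violating (2) have probability less than $1-\delta$.
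2. The condition $\mu^t<1-\delta$ is automatic for $\mu<0.73$. It excludes only the case in which the all-ones sample supplies the required confidence by itself. It cannot be dropped: the choice $t=1$, $\mu=1-\delta$, $\epsilon_t=\delta/(1-\delta)$ violates (2) for small $\delta$, whatever positive constant replaces $1/8$.

**Proof.** Let $\epsilon$ be the maximum of $\epsilon_t$ over $G$, and assume $\epsilon\le3/4$. Then

$$\Pr[\,|Y-m|\le\epsilon m\,]\ge1-\delta.\tag{3}$$

From (3) we derive

$$qL<64\,\epsilon^2(1-\epsilon)\,m.\tag{4}$$

This gives (2), because a correct sample with $\epsilon_t=\epsilon$ has $t\mu_t\ge(1-\epsilon)m$.

Let $W$ be the interval of integers $k\in[0,t]$ with $|k-m|\le\epsilon m$, and let $w=|W|$. Note that $0\notin W$. The probabilities $b_k=\binom tk\mu^kq^{t-k}$ satisfy

$$\frac{b_j}{b_{j-1}}=\frac{(t-j+1)\mu}{jq}=1+\frac{m+\mu-j}{jq}\qquad(1\le j\le t).\tag{5}$$

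**Step 1 ($W$ has at least two points).** By (3), $W$ is nonempty, and $W\ne\{t\}$ since $b_t<1-\delta$. If $W=\{k\}$ with $0<k<t$, then

$$\delta\ \ge\ b_{k-1}+b_{k+1}\ \ge\ 2\sqrt{b_{k-1}b_{k+1}}\ =\ 2b_k\sqrt{\frac{k}{k+1}\cdot\frac{t-k}{t-k+1}}\ \ge\ b_k\ \ge\ 1-\delta,$$

which is impossible. Hence $1\le w-1\le2\epsilon m$, and so $w\le4\epsilon m$.

**Step 2 (If $\epsilon\le1/6$, shift $W$).** Let $k\in W$ and $k-w<j\le k$. Then

$$j\ge m-3\epsilon m\ge m/2>0\qquad\text{and}\qquad m+\mu-j\le3\epsilon m+1\le5\epsilon m.$$

So the ratio (5) is at most $1+10\epsilon/q\le e^{10\epsilon/q}$. Multiplying these $w$ ratios gives

$$b_k\le e^{40\epsilon^2m/q}\,b_{k-w}.$$

The points $k-w$ are distinct and lie outside $W$, so summing over $k\in W$ yields

$$1-\delta\le e^{40\epsilon^2m/q}\,\delta.$$

Since $0.73^4>0.27$, we have $1-\delta>\delta^{1/4}$. Therefore $qL<\frac{160}3\epsilon^2m=64\cdot\frac56\,\epsilon^2m$, which implies (4).

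**Step 3 (If $\epsilon>1/6$, use the count 0).** We have $\delta\ge b_0=q^t$, so $L\le t\ln(1+\mu/q)\le m/q$. On $[1/6,3/4]$ we have $\epsilon(1-\epsilon)\ge5/36$, and hence $64\epsilon^2(1-\epsilon)>1$. Again (4) follows. $\square$

### 4.3 Other Forms of the Bound

The proof of the main theorem is complete. We now relate it to the printed statement, to the printed constant, and to algorithms that work for every frequency.

**Corollary 1.** *For each $\mu_0<1$ there is $c_1>0$ such that, for all $\mu\le\mu_0$, all $t$ and all $\delta\le0.27$, Theorem 1 holds with (1) in place of (2) and with no condition on $\mu^t$. One may take $c_1=(1-\mu_0)^{3/2}/8$, or $c_1=1/16$ if $\mu_0<0.73$.*

**Proof.** If $\mu^t<1-\delta$, apply Theorem 1. This is always the case when $\mu<0.73$, and then $\sqrt q/8>1/16$.

Otherwise $\delta\ge1-\mu^t\ge q$, so $L\le1/q$. The all-ones sample has probability greater than $\delta$, so it lies in $G$, and $\epsilon=\max_G\epsilon_t\ge q/\mu>q$. If $\epsilon\le3/4$, every sample of $G$ has $Y\ge1$. Thus $\epsilon^2t\mu_t>q^2\ge q^3L$, which gives (1). $\square$

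By Section 4.1, the restriction $\mu_0<1$ is necessary.

**The constant.** The theorem in [3] leaves $c_1$ unspecified, but a remark there gives $1/4$ under the normal approximation. We do not claim that value for the exact distribution. Under the same assumption as [3], however, shifting recovers it at once for $\mu\le1/2$.

Let $\varphi$ be the standard normal density and $x=\epsilon\sqrt{m/q}$. The assumption turns (3) into $\int_{-x}^x\varphi\ge1-\delta$. Hence

$$\delta\ge\int_{-x}^x\bigl(\varphi(z-2x)+\varphi(z+2x)\bigr)dz=2e^{-2x^2}\int_{-x}^x\varphi(z)\cosh(2xz)\,dz>e^{-2x^2}.$$

For $\epsilon\le3/4$ this gives $qL<2\epsilon^2m\le8\epsilon^2t\mu_t$ on $G$. That is (2) with $1/\sqrt8$ in place of $1/8$ for all $\mu$, and it implies (1) with $c_1=1/4$ for $\mu\le1/2$.

**Typical samples.** If the guarantee holds at every frequency, then (2) holds with high probability for small $\delta$, with no condition on $\mu^t$. The argument is the standard comparison of Example 3, and we claim no novelty for it.

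**Proposition 1.** *Suppose that one rule $\epsilon_t$ makes $\mu_t$ an $(\epsilon_t,\delta)$-approximation at every frequency in $(0,1)$. Then, for every $\mu$, the sample is correct and satisfies (2) with probability at least $1-\delta-\sqrt\delta$. This exceeds $0.21$ when $\delta\le0.27$.*

**Proof.** Let $A$ be the set of samples that are correct for $\mu$ and violate (2). We show $\Pr_\mu[A]\le\sqrt\delta$. Assume $A\neq\emptyset$ and put $\epsilon=\max_A\epsilon_t\le3/4$. A maximizing sample has $Y\ge m/4$, so $\epsilon^2m\le qL/16$.

Let $\nu=\mu(1-\epsilon)/(1+\epsilon)$. Every sample of $A$ has $\mu_t\ge(1+\epsilon)\nu$, so it is incorrect for every frequency below $\nu$. By continuity, $\Pr_\nu[A]\le\delta$.

Since $\nu\ge(1-2\epsilon)\mu$, for a sample in $A$ and $\nu\le s\le\mu$ we have

$$\frac{d}{ds}\ln\bigl(s^Y(1-s)^{t-Y}\bigr)=\frac{Y-ts}{s(1-s)}\le\frac{3\epsilon m}{qs}.$$

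Also $\ln(\mu/\nu)=\ln\frac{1+\epsilon}{1-\epsilon}\le8\epsilon/3$, by convexity on $[0,3/4]$ and $\ln7<2$. Integrating over $s$ and summing over $A$ gives

$$\Pr\nolimits_\mu[A]\le e^{8\epsilon^2m/q}\Pr\nolimits_\nu[A]\le e^{L/2}\delta=\sqrt\delta.\qquad\square$$

This stronger guarantee does not rescue (1) near $\mu=1$. Let $\epsilon_t$ be the supremum of $|\mu_t-s|/s$ over those $s\in(0,1)$ with $|\mu_t-s|\le2\sqrt{s(1-s)/t}$. By Chebyshev's inequality, this rule is valid with $\delta=1/4$ at every frequency. On the all-ones sample it gives $\epsilon_t=4/t$, which violates (1) for large $t$. For fixed $t$, the probability of that sample tends to 1 as $\mu\to1$.

### 4.4 Efficiency

Let $0<\epsilon\le3/4$ and $\delta\le0.27$. Suppose that $\mu_t$ is an $(\epsilon,\delta)$-approximation at a given step $t$ with $\mu^t<1-\delta$. Then (4) gives

$$t>\frac{1-\mu}{64\,\epsilon^2\mu}\ln\frac1\delta.$$

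For $\mu$ bounded away from 1, this matches the upper bound of [3, §4.3] up to a logarithmic factor.

## 5 Case Study (2): Advantage Estimation

Now the bits have mean $p\in(1/2,1)$. The target is $\mu=p-1/2$ and the estimate is $\mu_t=Y/t-1/2$. As before, a sample is correct if $|\mu_t-\mu|\le\epsilon_t\mu$.

### 5.1 An Upper Bound

For $\delta=1/4$, Chebyshev's inequality allows $\epsilon_t=(2/\mu)\sqrt{p(1-p)/t}$. Letting $p\to1$ shows that [3, Theorem 2] also needs a factor of order $\sqrt{1-p}$.

### 5.2 A Lower Bound

**Theorem 2.** *Let $\delta\le0.27$ and $p^t<1-\delta$. Let $G$ be any set of correct samples with $\Pr[G]\ge1-\delta$. Then, on every sample of $G$ at which $\epsilon_t$ attains its maximum over $G$,*

$$\epsilon_t>\frac14\qquad\text{or}\qquad\epsilon_t>\frac1{16}\sqrt{\frac{1-p}{t\mu_t^2}\ln\frac1\delta}.$$

**Proof.** Let $\epsilon=\max_G\epsilon_t$, assume $\epsilon\le1/4$, and put $\theta=\epsilon\mu/p\le1/4$. On $G$ we have $|Y-tp|\le\theta tp$. This is (3) for frequency $p$ and error $\theta$, so (4) gives

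$$(1-p)L<64\,\theta^2tp\le128\,\epsilon^2t\mu^2.\tag{6}$$

On $G$ we also have $\mu_t\ge3\mu/4$, so $\mu^2<2\mu_t^2$. Thus $(1-p)L<256\,\epsilon^2t\mu_t^2$. $\square$

### 5.3 Efficiency

Let $0<\epsilon\le1/4$ and $\delta\le0.27$. By (6), an $(\epsilon,\delta)$-approximation of the advantage at a given step $t$ with $p^t<1-\delta$ requires

$$t>\frac{1-p}{128\,\epsilon^2\mu^2}\ln\frac1\delta.$$

For $p$ bounded away from 1, this is the order stated in [3, §5.3].
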